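# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL GRADIENT METHOD IN ENSEMBLE DENSITY FUNCTIONAL THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich, Wen, Yang, Klöckner and Lu proposed a nonmonotone proximal gradient method for discretized ensemble density functional theory. They showed that its accumulation points satisfy the first-order optimality conditions and have all occupation numbers strictly between 0 and 1. We give a short, self-contained proof of this theorem under the hypotheses used in the original proof: positive temperature, more orbitals than electron pairs, a Lipschitz continuous energy gradient, a feasible starting point, and trial step sizes bounded away from zero. Each accumulation point minimizes the entropy term plus a linear function. A single comparison with more evenly occupied states then excludes the occupation numbers 0 and 1 together. An example shows that the step size bound, which is implicit in the original statement, cannot be dropped.

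**Key words.** Ensemble density functional theory, spherical constraint, Fermi-Dirac entropy, proximal gradient method, nonmonotone line search

**AMS subject classifications.** 15A18, 65K10, 90C26, 90C30

## 1. Introduction.

Ensemble density functional theory (EDFT) [10, 11] describes metallic systems by giving each orbital an occupation number in $[0,1]$ and adding an entropy term to the Kohn-Sham energy. Ulbrich, Wen, Yang, Klöckner and Lu [17] rewrote the discretized model in terms of one matrix $Z$ on a sphere, whose squared singular values are the occupation numbers. They solved it by a nonmonotone proximal gradient (NPG) method. Their main result [17, Theorem 3.8] states that every accumulation point has its singular values in $(0,1)$ and satisfies a Lagrange multiplier equation. Conjugate gradient methods for a different formulation were later analyzed in [2].

The proof in [17], which is the only one we know of, has four stages after the analysis of the line search. The matrix subproblem is reduced to a vector problem by a result of [8]. The singular values 0 and 1 are excluded in turn, by expansions along two different curves. This property is transferred to limit points by a stability theorem for proximal maps [15, Theorem 1.25]. Finally, the multipliers of the subproblems are shown to be bounded, and the multiplier equations are passed to the limit by a continuity theorem for spectral operators [4].

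General results on proximal gradient methods cover only part of this argument. Stationarity in terms of the limiting subdifferential, as proved in [3], does not exclude zero singular values (see Remark 3.5). Stronger conclusions of fixed-point or proximal type are obtained in [6, 12, 13, 16]. They still leave the main task, which is to show that such points avoid the singularities of the entropy.

In this paper, we carry out that task with one inequality. On the sphere, the subproblem consists of minimizing the entropy term plus a linear function, and accumulation points solve a problem of the same form. We move the occupation numbers of a minimizer a fraction $t$ of the way to their mean and choose the signs of the singular vectors favorably. The linear term then increases by at most $O(t)$, while the entropy term has slope $-\infty$ if some occupation number is 0 or 1. The multiplier rule is applied once, at the limit. We need no formula for the solution of the subproblem, no sequence of multipliers, and none of the results quoted above.

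Several ingredients are known, and we prove them only for completeness. The line search analysis is that of Zhang and Hager [18], as adapted in [3, 17]. Taking limits in the inequality that defines a proximal step is standard [13, 15]. It is also classical that the infinite slope of an entropy keeps minimizers off the boundary; see [14, Section 26] for slopes along segments that enter the interior. This principle underlies [17, Lemma 3.4] as well, and related results for density matrices appear in [5, 9]. Our contribution is the comparison in Lemma 3.2, which applies the principle directly on the nonconvex set of matrices $Z$, and the short proof that results.

Section 2 recalls the model and its optimality conditions. Section 3 states the method, Section 3.1 proves the theorem, and Section 3.2 discusses the step size hypothesis.

### 1.1. Notation.

Let $n\ge p$. We regard $\mathbb C^{n\times p}$ as a real Euclidean space with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$ and norm $\|\cdot\|_F$. Gradients refer to this inner product. The vector of singular values of $Z$ is $\sigma(Z)\in\mathbb R^p$, and inequalities for vectors are meant componentwise. An SVD of $Z$ is a factorization $Z=U\operatorname{Diag}(\sigma(Z))V^*$ with $U\in\mathbb C^{n\times p}$, $V\in\mathbb C^{p\times p}$ and $U^*U=V^*V=I$. Scalar functions act on Hermitian matrices through their eigenvalues.

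## 2. Preliminaries.

### 2.1. The EDFT model with a single spherical constraint.

Throughout the paper, the temperature factor $\alpha$ is positive and the number $p_e$ of electron pairs satisfies $0<p_e<p$. Let
$$s(t)=t\ln t+(1-t)\ln(1-t),\qquad s(0)=s(1)=0.$$
This function is continuous on $[0,1]$, and $s'(t)=\ln\frac{t}{1-t}$ on $(0,1)$. The model of [17] is
$$\min_{Z\in\mathcal B}\ \mathcal M(Z):=E(Z)+\alpha R(Z),\tag{2.1}$$
where
$$R(Z)=\operatorname{tr}s(Z^*Z)=\sum_{i=1}^p s(\sigma_i(Z)^2),\qquad \mathcal B=\{Z\in\mathbb C^{n\times p}:\ \|Z\|_F^2=p_e,\ \sigma(Z)\le1\}.$$
The set $\mathcal B$ is compact, and $R$ is continuous on it. In the application, $E$ is the Kohn-Sham energy and $\nabla E(Z)=2H(Z)Z$, where $H(Z)$ is the Hamiltonian. Here $E$ may be any differentiable real function satisfying Assumption 3.1(a) below.

The gradient of $R$ is well known [7]. For this particular entropy it follows from a power series.

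**LEMMA 2.1.** *On the open set $\{Z:0<\sigma(Z)<1\}$, the function $R$ is continuously differentiable, and $\nabla R(Z)=2Zs'(Z^*Z)$.*

*Proof.* Write $s(t)=\sum_m a_m(t-\frac12)^m$ for $|t-\frac12|<\frac12$, and set $F=Z^*Z-\frac12I$. The spectral norm of $F$ is less than $\frac12$, so $R(Z)=\sum_m a_m\operatorname{tr}F^m$. For $m\ge1$, the derivative of $\operatorname{tr}F^m$ in a direction $D$ is
$$m\operatorname{tr}\big(F^{m-1}(Z^*D+D^*Z)\big)=\langle 2mZF^{m-1},D\rangle.$$
The series of gradients $2Z\sum_{m\ge1} ma_mF^{m-1}$ converges locally uniformly to $2Zs'(Z^*Z)$. □

### 2.2. First-order optimality conditions.

A point $\bar Z$ with SVD $U\operatorname{Diag}(\sigma)V^*$ satisfies the first-order optimality conditions of (2.1) if
$$\|\bar Z\|_F=\sqrt{p_e},\qquad 0<\sigma<1,\tag{2.2}$$
and, for some $\lambda\in\mathbb R$,
$$\nabla E(\bar Z)+U\operatorname{Diag}\big(2\alpha\sigma_is'(\sigma_i^2)-\lambda\sigma_i\big)V^*=0.\tag{2.3}$$
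By Lemma 2.1, equation (2.3) does not depend on the choice of SVD and is the same as
$$\nabla E(\bar Z)+\alpha\nabla R(\bar Z)=\lambda\bar Z.\tag{2.4}$$

These are conditions (3.10)–(3.12) of [17]. The first term of (2.3) is printed there as $H(\bar Z)\bar Z$. The missing factor 2 is a misprint: what is proved in [17], as the limit of equation (3.18) of that paper, is (2.3).

## 3. The Nonmonotone Proximal Gradient Method for EDFT.

Given $Z^k\in\mathcal B$ and $\tau>0$, let $Y^k(\tau)$ be any global solution of
$$\min_{Z\in\mathcal B}\ \langle\nabla E(Z^k),Z-Z^k\rangle+\frac1{2\tau}\|Z-Z^k\|_F^2+\alpha R(Z).\tag{3.1}$$
A solution exists by compactness. The step size $\tau$ is accepted if
$$\mathcal M(Y^k(\tau))\le C_k-\frac\gamma2\|Y^k(\tau)-Z^k\|_F^2,\tag{3.2}$$
where $C_k$ is a weighted average of the objective values found so far.

**Algorithm 1: The NPG method of [17].** Choose $Z^0\in\mathcal B$ and $\gamma,\delta,\eta\in(0,1)$. Set $Q_0=1$ and $C_0=\mathcal M(Z^0)$. For $k=0,1,\dots$:

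1. Choose a trial step size $\hat\tau_k>0$.
2. Let $\tau_k$ be the first of $\hat\tau_k,\ \delta\hat\tau_k,\ \delta^2\hat\tau_k,\dots$ that satisfies (3.2), and set $Z^{k+1}=Y^k(\tau_k)$.
3. Set $Q_{k+1}=\eta Q_k+1$ and $C_{k+1}=(\eta Q_kC_k+\mathcal M(Z^{k+1}))/Q_{k+1}$.

In [17], the trial step sizes are safeguarded Barzilai-Borwein steps [1]. Their formula plays no role in the proof.

### 3.1. Convergence of the NPG Method.

**ASSUMPTION 3.1.**

*(a) $\nabla E$ has a Lipschitz constant $L>0$ on the convex hull of $\mathcal B$.*

*(b) There is $\tau_{\min}>0$ such that $\hat\tau_k\ge\tau_{\min}$ for all $k$.*

Part (a) is Assumption 3.2 of [17]. Part (b) is used in the proof given there, as explained in Section 3.2.

For $W\in\mathbb C^{n\times p}$, define
$$\Phi_W(Z)=\alpha R(Z)-\langle W,Z\rangle.$$
The following lemma is the main step.

**LEMMA 3.2.** *Let $W\in\mathbb C^{n\times p}$ be arbitrary. Every global minimizer $\bar Z$ of $\Phi_W$ on $\mathcal B$ satisfies $0<\sigma(\bar Z)<1$.*

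*Proof.* Take an SVD $\bar Z=U\operatorname{Diag}(\sqrt{f_i})V^*$. Let $w_i=\operatorname{Re}(U^*WV)_{ii}$, and choose signs $\varepsilon_i=\pm1$ with $\varepsilon_iw_i=|w_i|$. Let $\theta=p_e/p\in(0,1)$, and for $0<t<1$ set
$$f_i(t)=(1-t)f_i+t\theta,\qquad Z(t)=U\operatorname{Diag}\big(\varepsilon_i\sqrt{f_i(t)}\big)V^*.$$
The squared singular values $f_i(t)$ of $Z(t)$ lie in $(0,1)$ and sum to $p_e$, so $Z(t)\in\mathcal B$. Since $\sqrt{f_i(t)}\ge(1-t)\sqrt{f_i}$,
$$\langle W,Z(t)\rangle=\sum_i|w_i|\sqrt{f_i(t)}\ \ge\ (1-t)\sum_iw_i\sqrt{f_i}=(1-t)\langle W,\bar Z\rangle.$$
Hence $\Phi_W(Z(t))\ge\Phi_W(\bar Z)$ gives
$$\alpha\sum_{i=1}^p\frac{s(f_i(t))-s(f_i)}{t}\ \ge\ -\langle W,\bar Z\rangle.\tag{3.3}$$
By the mean value theorem, the $i$th quotient equals $(\theta-f_i)\,s'(f_i(\xi_i))$ for some $\xi_i\in(0,t)$. As $t\to0^+$, it has a finite limit if $0<f_i<1$, and it tends to $-\infty$ if $f_i\in\{0,1\}$. By (3.3), the second case cannot occur. □

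The next lemma collects the standard facts about the line search [3, 17, 18].

**LEMMA 3.3.** *Under Assumption 3.1, every line search in Algorithm 1 terminates, $\inf_k\tau_k>0$, and $Z^{k+1}-Z^k\to0$.*

*Proof.* Suppose that $\mathcal M(Z^k)\le C_k$, as is the case for $k=0$. Write $Y=Y^k(\tau)$ and $D=Y-Z^k$. The Lipschitz condition, and a comparison of $Y$ with $Z^k$ in (3.1), give respectively
$$\begin{aligned}E(Y)&\le E(Z^k)+\langle\nabla E(Z^k),D\rangle+\tfrac L2\|D\|_F^2,\\ \alpha R(Y)&\le\alpha R(Z^k)-\langle\nabla E(Z^k),D\rangle-\tfrac1{2\tau}\|D\|_F^2.\end{aligned}$$
Adding them shows that (3.2) holds whenever $\tau\le1/(L+\gamma)$. The search therefore ends with $\tau_k\ge\min\{\tau_{\min},\delta/(L+\gamma)\}$.

Step 3 gives $1\le Q_{k+1}\le1/(1-\eta)$ and $C_{k+1}=C_k-(C_k-\mathcal M(Z^{k+1}))/Q_{k+1}$. By (3.2),
$$\mathcal M(Z^{k+1})\le C_{k+1}\le C_k-\frac{(1-\eta)\gamma}2\|Z^{k+1}-Z^k\|_F^2.$$
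The first inequality completes the induction and shows that $C_k\ge\min_{\mathcal B}\mathcal M$ for all $k$. Summing the second gives $\sum_k\|Z^{k+1}-Z^k\|_F^2<\infty$. □

We can now prove Theorem 3.8 of [17].

**THEOREM 3.4.** *Let $\alpha>0$ and $0<p_e<p\le n$, and suppose that Assumption 3.1 holds. Then the iterates $Z^k$ of Algorithm 1 are bounded, and each of their accumulation points $\bar Z$ satisfies the first-order optimality conditions (2.2)–(2.3).*

*Proof.* The iterates lie in the compact set $\mathcal B$. On this set, $\|Z-Z^k\|_F^2=2p_e-2\langle Z^k,Z\rangle$. Hence, up to a constant, the objective of (3.1) with $\tau=\tau_k$ is $\Phi_{W^k}$, where $W^k=\tau_k^{-1}Z^k-\nabla E(Z^k)$. Thus
$$\Phi_{W^k}(Z^{k+1})\le\Phi_{W^k}(Z)\qquad\text{for all }Z\in\mathcal B.\tag{3.4}$$
By Lemma 3.3, there is a subsequence along which $Z^k\to\bar Z$, $Z^{k+1}\to\bar Z$ and $\tau_k^{-1}\to c\in[0,\infty)$. Taking the limit in (3.4) shows that $\bar Z$ minimizes $\Phi_W$ on $\mathcal B$, where $W=c\bar Z-\nabla E(\bar Z)$.

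Lemma 3.2 now gives (2.2). In particular, the constraint $\sigma(Z)\le1$ is inactive at $\bar Z$, so $\bar Z$ is a local minimizer of $\Phi_W$ on the sphere $\|Z\|_F^2=p_e$. By Lemma 2.1, $\Phi_W$ is differentiable at $\bar Z$, and its gradient is therefore normal to the sphere:
$$\alpha\nabla R(\bar Z)-c\bar Z+\nabla E(\bar Z)=\mu\bar Z\qquad\text{for some }\mu\in\mathbb R.$$
This is (2.4), and hence (2.3), with $\lambda=c+\mu$. □

**REMARK 3.5.** It is essential to keep the inequality (3.4) in the limit, because first-order stationarity alone does not imply (2.2). Take $E=0$, $n=p=3$, $p_e=1$ and $Z=\operatorname{Diag}(2^{-1/2},2^{-1/2},0)$. The derivative of $t\mapsto s(t^2)$ vanishes at $0$ and at $2^{-1/2}$, and singular values are Lipschitz functions of the matrix. Hence $\mathcal M$ has Fréchet derivative zero at $Z$, although $\sigma_3(Z)=0$.

### 3.2. The Step Size Assumption.

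This subsection is not needed for the proof. It explains why Assumption 3.1(b) does not weaken the result of [17].

With $S^k=Z^k-Z^{k-1}$ and $G^k=\nabla E(Z^k)-\nabla E(Z^{k-1})$, the trial step sizes in [17] are
$$\tau_{k,1}=\frac{\|S^k\|_F^2}{|\langle S^k,G^k\rangle|}\qquad\text{or}\qquad\tau_{k,2}=\frac{|\langle S^k,G^k\rangle|}{\|G^k\|_F^2},$$
and they are reset when they fail to be bounded. A lower bound is not listed as a hypothesis there. However, the proof of [17, Theorem 3.8] uses $\tau_k\ge\delta/(L+\gamma)$, which implies (b) because $\hat\tau_k\ge\tau_k$.

The first formula satisfies $\tau_{k,1}\ge1/L$ whenever it is defined, so it needs no lower safeguard. The second formula does need one.

**EXAMPLE 3.6.** Let $n=4$, $p=2$, $p_e=1$ and $E(Z)=\rho_1^2+\rho_2^2-\rho_3^2-\rho_4^2$, where $\rho_j=(ZZ^*)_{jj}$. Then Assumption 3.1(a) holds. Identify $z=x+\mathrm iy\in\mathbb C$ isometrically with the matrix $2^{-1/2}[\,xI_2\ \ yI_2\,]^\top$. At $z=e^{\mathrm i\varphi}$ we have $E=\frac12\cos2\varphi$ and $\nabla E=\frac12(z^3+3\bar z)$.

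Points of this circle have equal singular values, so they minimize $R$ on $\mathcal B$ by the convexity of $s$. By the Cauchy-Schwarz inequality, $w/|w|$ is then the only minimizer of $\Phi_w$ on $\mathcal B$ for $0\ne w\in\mathbb C$.

Run Algorithm 1 with $Z^0=e^{\mathrm i\pi/12}$, $\hat\tau_0=1/16$ and $\hat\tau_k=\tau_{k,2}$ for $k\ge1$. Each line search terminates, since that part of Lemma 3.3 does not use (b). Write $Z^k=e^{\mathrm i\varphi_k}$, $d_k=\varphi_{k+1}-\varphi_k$ and $\omega_k=\varphi_{k+1}+\varphi_k$. Direct calculation gives
$$\begin{aligned}d_k&=\arg\big(1-2\tau_k\cos2\varphi_k+\mathrm i\tau_k\sin2\varphi_k\big),\\ q_k&:=G^{k+1}/S^{k+1}=(\cos d_k-1)\cos\omega_k+\mathrm i(2+\cos d_k)\sin\omega_k,\end{aligned}$$
and $\tau_{k+1,2}=|\operatorname{Re}q_k|/|q_k|^2$. By induction on $k$ we obtain, in this order,
$$0<d_k\le2\tau_k,\qquad \frac\pi{12}<\varphi_{k+1}<\frac\pi{12}+\frac17<\frac\pi6,\qquad |q_k|\ge1,\qquad 0<\tau_{k+1,2}\le\frac{d_k^2}2\le\frac{\tau_k}8.$$
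Thus $\varphi_k$ converges to some $\bar\varphi\in(\pi/12,\pi/6)$. The derivative of $\mathcal M$ along the circle at this point is $-\sin2\bar\varphi\ne0$, so (2.4) fails.

**REMARK 3.7.** Step 2 of Algorithm 1 follows the text of [17]. The pseudocode there multiplies the current step by $\delta^h$ after the $h$th failure, and so tries the values $\hat\tau_k\delta^{h(h+1)/2}$. When the trial step sizes are also bounded above, as they are after the reset in [17], the threshold $1/(L+\gamma)$ is reached within a number of trials independent of $k$. Under (b) we again have $\inf_k\tau_k>0$, and the rest of the proof is unchanged.

## 4. Concluding remarks.

Under Assumption 3.1, the convergence theorem for the NPG method rests on two facts. Accumulation points minimize the entropy term plus a linear function on $\mathcal B$. When $\alpha>0$ and $0<p_e<p$, inequality (3.3) shows that no such minimizer has an empty or a fully occupied orbital. The optimality conditions are then the ordinary multiplier rule on a sphere. As in [17], the result concerns accumulation points and does not assert convergence of the whole sequence.
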